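\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Carath\'eodory Sampling with Unknown Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carath\'eodory sampling replaces $N$ data points by a few positively weighted ones that match chosen statistics, and optimizes over these instead.
The statistics that one would like to match, such as the gradients at the optimum, are not known in advance.
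We show that it is enough for them to exist.
Suppose there are $n$ bounded statistics such that every reweighting which nearly matches them has only acceptable solutions, with margin $\mu$.
Given a solver for small weighted problems, our randomized algorithm finds an acceptable solution in $O(n\log N\log(nN/\mu))$ passes over the data.
The size of the small problems is polynomial in the dimensions, in the bit length of a solution and in $\log(N/\mu)$.
Neither convexity nor a linear parameter space is needed.
For smooth, possibly non-convex losses on an $n$-dimensional manifold, all of whose reweightings have a unique minimizer and satisfy a Polyak--{\L}ojasiewicz inequality, the number of full gradients is linear in $n$ up to logarithms and logarithmic in the condition number and the accuracy, with no separate dependence on curvature.
A lower bound for non-gradient directions shows that the dependence on $n$ is optimal up to logarithms when $N$ is large.
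\end{abstract}

\section{Introduction}
Fitting a model to $N$ data points usually means solving
\begin{equation}\label{eq:erm}
\min_\theta L(\theta),\qquad L(\theta)=\frac1N\sum_{i=1}^N L_i(\theta),
\end{equation}
where $\theta$ has dimension $n$. For $N\gg n$ the expensive operation is a \emph{pass}, the evaluation of all $N$ gradients at one point.

Cosentino, Oberhauser and Abate \cite{COA} proposed to follow a pass by a \emph{recombination}. The empirical measure is replaced by a probability vector $\nu$ with few atoms and the same gradient, and one descends on $L_\nu=\sum_i\nu_iL_i$ until another recombination is needed. Their analysis concerns smooth convex losses and gives a rate no better than that of gradient descent. They note that the number of recombinations is not known beforehand, and they leave non-convex losses open.

Because $L_\nu$ is a positive combination of the true losses, it inherits every property that survives reweighting. Convexity in unknown coordinates is one such property, and geodesic convexity is another. The linear correction used in variance reduction preserves neither. This suggests an ideal recombination: match the gradients at the minimizer $\theta^\star$. Then $\theta^\star$ is a critical point of a risk with $n+1$ atoms, and if that risk has no other critical point, solving it solves \eqref{eq:erm}. The recipe is circular, since it needs $\theta^\star$. We show that a number of passes nearly linear in $n$ removes the circularity.

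\subsection{Related Literature}
Gradient matching underlies the data selection methods of \cite{CRAIG,GradMatch}. Recombination can be combined with spectral approximation \cite{Friedland}, and \cite{GRIM} chooses the statistics greedily from a given family. In these works the statistics to be matched are available to the algorithm.

For convex losses on $\R^n$, cutting planes reach accuracy $\epsilon$ in $O(n\log(n/\epsilon))$ passes \cite{Vaidya}, and sparse losses allow further savings \cite{Dong}. These methods depend on the linear structure. On the hyperbolic plane, deterministic methods that see only the function and its full gradient need a number of queries nearly linear in the condition number $\kappa$, even under strong geodesic convexity \cite{CB}. Under the Polyak--{\L}ojasiewicz (PL) inequality, variance reduction uses $O((N+\kappa\sqrt N)\log(1/\epsilon))$ individual gradients, in $\R^n$ \cite{PAGE} and on manifolds \cite{RSPIDER}. With mean-squared smoothness this is essentially optimal when the dimension is unrestricted \cite{BLL}. Convexity in unknown coordinates is studied in \cite{FHH}.

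The closest relative of our result is Clarkson's algorithm \cite{Clarkson,AKZ}. It solves a problem with many \emph{constraints} through small subproblems, doubling the weights of the violated constraints, and it extends beyond convexity to violator spaces \cite{GMRS}. Its analysis uses that a few of the constraints determine the solution. In a sum every term moves the solution, so the right weights have to be found as well.

We borrow the doubling from Clarkson, calibration of sampling weights from Deville and S\"arndal \cite{DS}, sensitivities from \cite{LS}, and outlier removal from Dunagan and Vempala \cite{DV}. Our potential function is a variant of the variational problem behind Lewis weights \cite{Lewis}.

\subsection{Contribution}
Theorem~\ref{th:main} is an analogue of Clarkson's theorem for sums. It assumes that $n$ unknown statistics certify the solution with margin $\mu$ (Definition~\ref{def:cert}), and that small weighted problems can be solved to tolerance $\mu/4$ with outputs of bounded bit length. Then $O(n\log N\log(nN/\mu))$ passes suffice.

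Corollary~\ref{cor:PL} applies this with gradient descent as the solver. If the losses are smooth and \emph{every reweighting} has a unique minimizer and satisfies the PL inequality, the number of individual gradients is
\[
O\big(Nn\log N\,\log(nN\kappa/\epsilon)\big)+\kappa\cdot\poly\big(n,\log(N\kappa/\epsilon)\big).
\]
The condition number thus no longer multiplies a power of $N$. Up to logarithms, this improves on $N+\kappa\sqrt N$ when $N$ exceeds a polynomial in $n$ and $\kappa\gg n\sqrt N$. The earlier bounds, on the other hand, need the PL inequality only for $L$. Theorem~\ref{th:lower} shows that $\Omega(n)$ passes are necessary under the hypotheses of Theorem~\ref{th:main} when $N$ is large. It uses directions that are not gradients.

These are complexity results in exact arithmetic. The polynomial that bounds the number of atoms has high degree, and the algorithm stores a table with $N$ rows. For convex losses on $\R^n$ our number of passes does not improve on cutting planes.

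\subsection{Outline}
Section~\ref{sec:rec} states the hypotheses. Section~\ref{sec:alg} gives the algorithm and proves the main theorem. Section~\ref{sec:app} treats non-convex losses and fixed points, and Section~\ref{sec:lower} contains the lower bound.

\section{The Recombination Problem with Unknown Statistics}\label{sec:rec}
We write $\|\cdot\|$ for the Euclidean norm. For $a\in\R^N$, $|a|$ is the entrywise absolute value, $a^-$ is the negative part, and $a_I$ is $a$ with the entries outside $I$ set to zero. The all-ones vector is $\one$, and $N\ge2$. For vectors $h_1,\dots,h_N$ and a probability vector $\nu$ we put $h_\nu=\sum_i\nu_ih_i$.

\begin{theorem}[Carath\'eodory, Tchakaloff \cite{Tch}]\label{th:tch}
For $h_1,\dots,h_N\in\R^n$ and a probability vector $\nu$, there is a probability vector $\nu'$, supported on at most $n+1$ atoms of $\nu$, with $h_{\nu'}=h_\nu$.
\end{theorem}

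Let $\Theta_0$ be a finite set with $\ln|\Theta_0|\le D$, for instance the parameters that can be written with $D$ bits. At $\theta\in\Theta_0$, atom $i$ has a \emph{direction} $g_i(\theta)\in\R^d$ with $\|g_i(\theta)\|\le1$. A pass at $\theta$ returns the $N\times d$ matrix $J(\theta)$ with these rows. An optimality condition is a nonempty closed convex set $\cK(\theta)\subseteq\R^d$, and
\[
\res_\nu(\theta)=\dist\big(g_\nu(\theta),\cK(\theta)\big).
\]
The main case is that of gradients, with $\cK(\theta)=\{0\}$. Other choices express penalized problems, or second-order conditions if $g_i$ also lists the Hessian. We look for a point in a set $B\subseteq\Theta_0$ of acceptable solutions.

\begin{definition}\label{def:cert}
Let $0<\mu\le1$. An \emph{$(n,\mu)$-certificate} for $B$ consists of $h_1,\dots,h_N\in\R^n$ with $\|h_i\|\le1$ and $\sum_ih_i=0$, such that
\begin{equation}\label{eq:cert}
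\|h_\nu\|+\res_\nu(\theta)\ge\mu\qquad\text{for all probability vectors $\nu$ and all $\theta\in\Theta_0\setminus B$.}
\end{equation}
A \emph{solver} takes a probability vector $\nu$ and returns some $\theta\in\Theta_0$ with $\res_\nu(\theta)\le\mu/4$.
\end{definition}

If the $h_i$ were known, Theorem~\ref{th:tch} and one call to the solver would finish the job. Our algorithm knows $n$, $\mu$ and $D$, but nothing about the $h_i$. For gradients the natural choice is $h_i=g_i(\theta^\star)$. Then \eqref{eq:cert} says that a reweighting which keeps $\theta^\star$ critical has no critical point outside $B$.

We use \eqref{eq:cert} only in the following dual form. Let $H$ be the $N\times n$ matrix with rows $h_i$.

\begin{lemma}\label{lem:dual}
Let $\theta\in\Theta_0\setminus B$ and $\res_\nu(\theta)\le\mu/4$. There are $\eta\in\R^n$ with $0<\|\eta\|\le1$, and $b$ in the span of $\one$ and the columns of $J(\theta)$, such that $\nu\cdot b\le\mu/4$ and all entries of $b-H\eta$ lie in $[\mu,4]$.
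\end{lemma}
\begin{proof}
Let $\cK'$ be the intersection of $\cK(\theta)$ with the ball of radius $2$ about $0$, and let $\varsigma$ be its support function. The point of $\cK(\theta)$ nearest to $g_\nu(\theta)$ lies in $\cK'$. Replacing $\cK(\theta)$ by $\cK'$ cannot decrease distances, so \eqref{eq:cert} gives
\[
\min_{\nu'}\ \max_{\|\eta\|,\|\eta'\|\le1}\big(\eta'\cdot g_{\nu'}(\theta)-\varsigma(\eta')-\eta\cdot h_{\nu'}\big)\ge\mu .
\]
By the minimax theorem, one pair $(\eta,\eta')$ works for all $\nu'$. Put $b=J(\theta)\eta'-\varsigma(\eta')\one$. The entries of $b-H\eta$ lie in $[\mu,4]$, and $\nu\cdot b\le\dist(g_\nu(\theta),\cK')\le\mu/4$. These two facts exclude $\eta=0$.
\end{proof}

Thus a wrong answer exhibits an observable vector $b$ that dominates one combination $H\eta$ of the unknown statistics. We will show that either $b$ approximates $H\eta$, or it points to atoms that are sampled too rarely.

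\section{Carath\'eodory Sampling with Learned Statistics}\label{sec:alg}
The algorithm keeps a subspace $\cA\subseteq\R^N$ of statistics to be matched, and sampling rates $\pi_i>0$. Put $p_i=\pi_i/\sum_j\pi_j$, and let $V(\theta)$ be the sum of $\cA$ and the column space of $J(\theta)$. The parameters, which we have not optimized, are
\begin{gather*}
\ell=\log_2(3N),\qquad \delta=\frac{\mu}{560n^2},\qquad T=\big\lceil4000\,\ell n\,(2+\ln(N/\delta))\big\rceil,\qquad k=(n+d)T,\\
\lambda=\frac{\mu^2}{10^5N},\qquad C=\big(1000k^3\ln(1/\lambda)\big)^2,\qquad \xi=\frac1{6000nC},\qquad \gamma=\frac{\xi}{12kT},\\
K=10^5n,\qquad \tau=\frac1{10^5n(D+3)},\qquad m=\Big\lceil\frac8{\gamma^2}\Big(D+6+k\ln\frac{12}\gamma\Big)+\frac{Kk}{\gamma\tau^2}\Big\rceil .
\end{gather*}

\paragraph{The recombination step.}
A round starts with $m$ independent draws from $p$. For a subcollection $S$ of the draws, let $\hat w^S_i$ be the number of draws of atom $i$ in $S$, divided by $mp_i$. We look for $w\in\R^N$ with
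\begin{equation}\label{eq:cal}
|w_i-\hat w^S_i|\le\xi\hat w^S_i\quad\text{for all }i,\qquad w\cdot a=\one\cdot a\quad\text{for all }a\in\cA .
\end{equation}
This is a linear program. Since $\one\in\cA$ throughout, $w/N$ is a probability vector with at most $m$ atoms. We give it to the solver.

\paragraph{Trimming the sample.}
The answer $\theta$ may be dictated by a few draws with inflated weights. Call a draw of atom $i$ in $S$ \emph{influential} if some $c\in V(\theta)$ satisfies
\[
(c_i/p_i)^2>\tau^2\sum_{j\in S}(c_j/p_j)^2,
\]
where the sum counts multiplicities. This means that its leverage score exceeds $\tau^2$, so at most $\dim V(\theta)/\tau^2$ draws are influential. We delete them and solve again, $K$ times in all, and keep one of the $K$ answers at random. No pass is needed for this.

\paragraph{A control statistic.}
We then make a pass at the chosen $\theta$. For $O\subseteq\{1,\dots,N\}$ define
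\[
Q_O(c)=\sum_{i\notin O}\frac{c_i^2}{\pi_i}+\lambda\sum_{i\in O}\frac{c_i^2}{\pi_i}.
\]
Start with $O=\emptyset$. While there are $i\notin O$ and $c\in V(\theta)$ with $c_i^2>C\pi_i^2Q_O(c)$, add the smallest such $i$ to $O$. The final set $O(\theta)$ contains the \emph{outliers}, and $I(\theta)$ is its complement. Both depend only on $\cA$, $\pi$ and $\theta$.

\paragraph{The method in a nutshell.}
Outliers have their rates doubled. On the remaining atoms, the part of $J(\theta)$ that $\cA$ does not explain becomes a new statistic. This is Algorithm~\ref{alg}.

\begin{algorithm}[ht]\caption{Carath\'eodory sampling with learned statistics}\label{alg}
\begin{algorithmic}[1]
\State $\cA\gets\operatorname{span}\{\one\}$ and $\pi_i\gets1/N$ for all $i$
\For{$t=1,\dots,T$}
\State Let $S_1$ consist of $m$ independent draws from $p$
\For{$j=1,\dots,K$}
\State Find $w^j$ satisfying \eqref{eq:cal} for $S_j$; if there is none, go to the next $t$
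\State $\theta^j\gets$ the solver's answer for $w^j/N$
\State $S_{j+1}\gets S_j$ without the draws that are influential at $\theta^j$
\EndFor
\State Draw $j_*$ uniformly from $\{1,\dots,K\}$, and report $\theta=\theta^{j_*}$
\State Make a pass at $\theta$, and compute $O=O(\theta)$ and $I=I(\theta)$
\State $Z\gets$ the $Q_O$-orthogonal complement of $\cA$ in $V(\theta)$
\State $\cA\gets\cA+\{z_I:z\in Z\}$
\State $\sigma_i\gets\max\{|a_i|:a\in\cA,\ \|a\|_1\le1\}$ for all $i$
\State Double $\pi_i$ for $i\in O$, then add $\sigma_i/(kT)$ to every $\pi_i$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and number of passes}
\begin{theorem}\label{th:main}
Suppose that $B$ has an $(n,\mu)$-certificate and that a solver with values in $\Theta_0$ is given. With probability at least $1-e^{-T/8}$, one of the points reported by Algorithm~\ref{alg} lies in $B$. The algorithm makes at most
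\[
T=O\big(n\log N\,\log(nN/\mu)\big)
\]
passes and $O(nT)$ calls to the solver, each on at most $m=\poly(n,d,D,\log(N/\mu))$ atoms. It also evaluates $O(nTm)$ individual directions. The remaining work is linear algebra and linear programming of size polynomial in $N$ and $m$.
\end{theorem}

The cost bounds can be read off the algorithm. For the success probability we first record some invariants, then introduce a potential, and then show that a typical round lowers it.

\begin{lemma}\label{lem:inv}
Put $\beta=2k\ln(1/\lambda)/C$, so that $\beta\le1/(2kT)$. In every round $\dim V(\theta)\le k$, $\pi_i\ge1/N$, $\sum_i\pi_i\le3$, and
\begin{equation}\label{eq:sens}
|a_i|\le kT\pi_i\|a\|_1\qquad(a\in\cA).
\end{equation}
For every $\theta\in\Theta_0$, the sets $O=O(\theta)$ and $I=I(\theta)$ satisfy $\sum_{i\in O}\pi_i\le\beta$, and for $c\in V(\theta)$,
\begin{equation}\label{eq:out}
|c_i|\le\pi_i\sqrt{CQ_O(c)}\quad(i\in I),\qquad \sqrt{Q_O(c)}\le\sqrt C\,\|c_I\|_1+\sqrt{\lambda N}\,\|c\|_1 .
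\end{equation}
\end{lemma}
\begin{proof}
A round adds at most $d$ dimensions to $\cA$, and rates never decrease. The last line of the algorithm gives \eqref{eq:sens}, which also holds initially.

By the matrix determinant lemma, adding $i$ to $O$ multiplies the determinant of $Q_O$ on $V(\theta)$ by at most $1-(1-\lambda)C\pi_i\le e^{-C\pi_i/2}$. Since $Q_O\ge\lambda Q_\emptyset$, the product of these factors is at least $\lambda^k$. Hence $\sum_{i\in O}\pi_i\le\beta$.

The first bound in \eqref{eq:out} is the stopping rule. It implies $Q_O(c)\le\sqrt{CQ_O(c)}\|c_I\|_1+\lambda N\|c\|_1^2$, which gives the second.

By Auerbach's lemma, $\cA$ has a basis $(a^j)$ with $\|a^j\|_1=1$ in which all coordinates of any $a\in\cA$ have modulus at most $\|a\|_1$. So $\sigma_i\le\sum_j|a^j_i|$ and $\sum_i\sigma_i\le k$. A round therefore increases $\sum_i\pi_i$ by at most $\beta+1/T\le2/T$.
\end{proof}

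\paragraph{The potential.}
Let $\omega_i=1-o_i/(2\ell)$, where $o_i$ counts the rounds so far in which $\pi_i$ was doubled. As $1/N\le\pi_i\le3$, we have $\omega_i\in[\frac12,1]$. Define
\begin{equation}\label{eq:pot}
\Phi=\min_{M,R}\Big(\sum_{i=1}^N\omega_i\|MR_i\|+\delta\sum_{j=1}^n\|Me_j\|-\ln|\det M|\Big).
\end{equation}
Here $M$ ranges over invertible $n\times n$ matrices, $R$ ranges over $N\times n$ matrices such that the columns of $H-R$ lie in $\cA$, and $R_i\in\R^n$ is the $i$th row of $R$. Thus $\Phi$ measures the logarithmic volume of the part of $H$ that is not yet matched. It is used only in the analysis.

By Hadamard's inequality, the last two terms are at least $\sum_j(\delta\|Me_j\|-\ln\|Me_j\|)\ge-n\ln(1/\delta)$. The same inequality shows that sublevel sets are compact, so the minimum is attained. The choice $M=\mathrm{Id}/N$, $R=H$ gives $\Phi\le2+n\ln N$. Since $\cA$ grows and $\omega$ decreases, $\Phi$ never increases, and
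\begin{equation}\label{eq:range}
\text{its total decrease is at most } n\big(2+\ln(N/\delta)\big).
\end{equation}

\begin{lemma}\label{lem:round}
Conditionally on the past, with probability at least $0.7$ a round either reports a point of $B$ or lowers $\Phi$ by at least $1/(1000\ell)$.
\end{lemma}
\begin{proof}
Fix a minimizer $(M,R)$ of \eqref{eq:pot} at the start of the round, and put $x_i=\|MR_i\|$. Optimality under scaling of $M$ shows that the first two terms of \eqref{eq:pot} sum to $n$. Hence $\|x\|_1\le2n$. Note that $x$ does not depend on the new draws. Write $\hat w^j=\hat w^{S_j}$ and $\hat w=\hat w^1$. For $v\in\R^N$ put $[v]=\max_i|v_i|/p_i$, so that $\hat w^j\cdot|v|\le[v]$ and $\|v\|_1\le[v]$.

\medskip\noindent\emph{Step 1: four likely events.}

(E1) $\hat w\cdot x\le20n$. By Markov's inequality this fails with probability at most $0.1$.

(E2) For every $v$ in $\cA$ or in one of the spaces $\{c_{I(\theta)}:c\in V(\theta)\}$, $\theta\in\Theta_0$, both $|(\hat w-\one)\cdot v|$ and $\big|(\hat w-\one)\cdot|v|\big|$ are at most $\gamma[v]$.

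These spaces do not depend on the draws. The $[\cdot]$-unit ball of each has a $\gamma/4$-net of size at most $(12/\gamma)^k$. At a net point, Hoeffding's inequality bounds the probability of a deviation above $\gamma/2$ by $2e^{-m\gamma^2/8}$. So (E2) fails with probability at most $8e^D(12/\gamma)^ke^{-m\gamma^2/8}\le0.05$.

At most $Kk/\tau^2\le\gamma m$ draws are ever deleted. Therefore (E2) gives, for the same $v$ and every $j$,
\begin{equation}\label{eq:unif}
|(\hat w^j-\one)\cdot v|\le2\gamma[v],\qquad \big|(\hat w^j-\one)\cdot|v|\big|\le2\gamma[v].
\end{equation}
For $a\in\cA$ we have $[a]\le3kT\|a\|_1$ by \eqref{eq:sens}. So \eqref{eq:unif} yields
\[
|(\one-\hat w^j)\cdot a|\le\tfrac\xi2\|a\|_1\le\xi\,\hat w^j\cdot|a| .
\]
By the Hahn--Banach theorem, the functional $a\mapsto(\one-\hat w^j)\cdot a$ on $\cA$ is represented by a vector whose $i$th entry has modulus at most $\xi\hat w^j_i$. Thus \eqref{eq:cal} is feasible, and under (E2) the round is completed.

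(E3) With $y_i=\min\{x_i,200n\tau mp_i\}$, we have $\hat w\cdot y_{O(\theta)}\le2\|x_{O(\theta)}\|_1+0.002$ for all $\theta\in\Theta_0$.

For fixed $\theta$, the left side is a sum $Y$ of independent terms in $[0,u]$, where $u=200n\tau$. Its mean is at most $\|x_{O(\theta)}\|_1$. From $\mathbb Ee^{Y/u}\le e^{2\mathbb EY/u}$ and $u(D+3)=0.002$, the failure probability is at most $e^{-D-3}$. So (E3) fails with probability at most $e^{-3}<0.05$.

(E4) The sum of $x_i/(mp_i)$ over the draws deleted in iteration $j_*$ is at most $0.002$.

Different iterations delete different draws, so under (E1) these $K$ sums total at most $20n$. Given (E1) and (E2), event (E4) therefore fails with probability at most $0.1$.

All four events hold with probability at least $0.7$. Assume that they do, and that the reported point $\theta$ is not in $B$. Write $w=w^{j_*}$, $O=O(\theta)$, $I=I(\theta)$ and $X=\|x_O\|_1$. If $X>0.002$, the update of $\omega$ alone lowers $\Phi$ by at least $X/(2\ell)\ge1/(1000\ell)$. So assume from now on that $X\le0.002$.

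\medskip\noindent\emph{Step 2: a basic identity.}
Apply Lemma~\ref{lem:dual} with $\nu=w/N$. Put $s=\|M^{-\top}\eta\|>0$ and $\zeta=M^{-\top}\eta/s$, and define
\[
r=R\eta/s,\qquad \Delta=(b-H\eta)/s,\qquad c=r+\Delta=\big(b-(H-R)\eta\big)/s .
\]
Then $c\in V(\theta)$ and $\mu/s\le\Delta_i\le4/s$. Also $r_i=\zeta\cdot MR_i$, so $|r_i|\le x_i$. The weights $w$ match $(H-R)\eta\in\cA$, and $\one\cdot H\eta=0$. Hence
\begin{equation}\label{eq:id}
w\cdot c=\one\cdot r+\frac{w\cdot b}s,\qquad\text{where}\qquad \frac{w\cdot b}s\le\frac{N\mu}{4s}\le\frac{w\cdot\Delta}4 .
\end{equation}
By \eqref{eq:cal}, $\frac12\hat w^{j_*}\le w\le2\hat w^{j_*}$, so $w\cdot x\le40n$ by (E1). Subtracting $w\cdot r$ in \eqref{eq:id} gives $\frac34w\cdot\Delta\le42n$. Consequently
\begin{equation}\label{eq:crude}
\frac{N\mu}s\le w\cdot\Delta\le56n,\qquad \hat w^{j_*}\cdot|c|\le200n,\qquad \|c\|_1\le2n+\frac{4N}s\le\frac{226n}\mu .
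\end{equation}
In particular $\sqrt{\lambda N}\|c\|_1\le n$, and \eqref{eq:out} gives
\begin{equation}\label{eq:Qc}
\sqrt{Q_O(c)}\le\sqrt C\,\big(\|\Delta_I\|_1+3n\big),\qquad [c_I]\le3C\big(\|\Delta_I\|_1+3n\big).
\end{equation}

\medskip\noindent\emph{Step 3: $c$ is close to $r$ outside $O$.}
Since $c\ge r\ge-x$, we have $c^-\le x$. If a draw of atom $i$ in $S_{j_*}$ is not influential, then
\[
|c_i|/p_i\le\tau m\,\hat w^{j_*}\cdot|c|\le200n\tau m,
\]
and so $c_i^-\le y_i$. We use (E3) for these draws and (E4) for the influential ones, and obtain
\begin{equation}\label{eq:O}
w\cdot c_O\ge-2\,\hat w^{j_*}\cdot(c^-)_O\ge-4X-0.008 .
\end{equation}
On $I$, by \eqref{eq:cal}, \eqref{eq:unif} and \eqref{eq:Qc},
\begin{equation}\label{eq:I}
|(w-\one)\cdot c_I|\le(2\gamma+\xi)[c_I]\le0.001\|\Delta_I\|_1+0.003 .
\end{equation}
Now $\one\cdot c_I=\one\cdot r_I+\|\Delta_I\|_1$ and $\one\cdot r_O\le X$. Inserting \eqref{eq:O} and \eqref{eq:I} in \eqref{eq:id} gives
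\[
0.999\|\Delta_I\|_1\le\frac{N\mu}{4s}+5X+0.011 .
\]
Lemma~\ref{lem:inv} gives $|O|\le N\beta\le N/2$, so $\|\Delta_I\|_1\ge N\mu/(2s)$. The first term on the right is therefore at most $\frac12\|\Delta_I\|_1$, and we conclude that $\|\Delta_I\|_1\le0.05$.

\medskip\noindent\emph{Step 4: the new statistics approximate $r$.}
Decompose $c=z+a$ with $z\in Z$ and $a$ in the old space $\cA$. By orthogonality and \eqref{eq:Qc}, $\sqrt{Q_O(a)}\le\sqrt{Q_O(c)}\le4n\sqrt C$. By \eqref{eq:sens}, $\|a_O\|_1\le kT\beta\|a\|_1$, and $kT\beta\le\frac12$. With the Cauchy--Schwarz inequality and $nT\le k$, this gives
\[
\|a_O\|_1\le2kT\beta\|a_I\|_1\le2kT\beta\sqrt{3Q_O(a)}\le\frac{28k^3\ln(1/\lambda)}{\sqrt C}=0.028 .
\]
The vector $q=z_I+a$ lies in the new space $\cA$. It equals $c$ on $I$ and $a$ on $O$. Hence
\[
\|r-q\|_1\le\|\Delta_I\|_1+X+\|a_O\|_1\le0.08 .
\]

\medskip\noindent\emph{Step 5: the potential drops.}
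The pair
\[
R'=R-q\,(M^{-1}\zeta)^\top,\qquad M'=(\mathrm{Id}+\zeta\zeta^\top)M
\]
is admissible in \eqref{eq:pot} after the round, and $\det M'=2\det M$. The vectors $M'R'_i$ and $MR_i$ have the same component orthogonal to $\zeta$. The component of $M'R'_i$ along $\zeta$ is $2(r_i-q_i)$. Therefore
\[
\|M'R'_i\|\le x_i+2|r_i-q_i|,\qquad \|M'e_j\|\le\|Me_j\|+|\eta_j|/s .
\]
By \eqref{eq:crude}, $\delta\|\eta\|_1/s\le56n^{3/2}\delta/(N\mu)\le0.1$. So $\Phi$ changes by at most $0.16+0.1-\ln2<-0.4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Call a round good if the conclusion of Lemma~\ref{lem:round} holds for it. If no reported point lies in $B$, then \eqref{eq:range} allows at most $T/4$ good rounds. The number of good rounds stochastically dominates a binomial variable with parameters $T$ and $\frac12$. By Hoeffding's inequality, it is at most $T/4$ with probability at most $e^{-T/8}$.
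\end{proof}

\section{Non-Convex Losses and Fixed Points}\label{sec:app}
\subsection{Gradient descent on the reduced measure}
We return to \eqref{eq:erm}, with $\theta$ in a complete connected $n$-dimensional Riemannian manifold. As usual, we can evaluate gradients and the exponential map.

\begin{corollary}\label{cor:PL}
Let the losses $L_i$ be $C^2$, and let $\|\nabla L_i(\theta_0)\|\le G$ at a given point $\theta_0$. Suppose that for every probability vector $\nu$, the risk $L_\nu$ has a unique minimizer $\theta_\nu$ and satisfies
\[
\|\nabla L_\nu(\theta)\|^2\ge2\alpha\big(L_\nu(\theta)-L_\nu(\theta_\nu)\big)\qquad\text{for all }\theta .
\]
Suppose that the Hessians of the $L_i$ have norm at most $\Lambda\ge\alpha$ on the ball of radius $4G/\alpha$ about $\theta_0$. Let $G,\alpha,\Lambda>0$ be known, $\kappa=\Lambda/\alpha$ and $0<\epsilon\le1$. With probability at least $1-1/N$, a point with $\|\nabla L(\theta)\|\le\epsilon G$ is found using
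\[
O\big(n\log N\,\log(nN\kappa/\epsilon)\big)\text{ full gradients}
\]
and $\kappa\cdot\poly(n,\log(N\kappa/\epsilon))$ further individual gradients.
\end{corollary}
\begin{proof}
\emph{Error bound.} We repeat a standard argument, cf.\ \cite{KNS}. Put $E=L_\nu-L_\nu(\theta_\nu)$. Along the gradient flow, $\sqrt E$ decreases at a rate of at least $\sqrt{\alpha/2}$ times the speed. So the flow converges to $\theta_\nu$, and
\begin{equation}\label{eq:eb}
\dist(\theta,\theta_\nu)\le\sqrt{2E(\theta)/\alpha}\le\|\nabla L_\nu(\theta)\|/\alpha .
\end{equation}
Hence the set $\{L_\nu\le L_\nu(\theta_0)\}$ lies within $G/\alpha$ of $\theta_\nu$, and within $2G/\alpha$ of $\theta_0$. Let $U$ be the closed ball of radius $2G/\alpha$ about $\theta_0$. Minimizing geodesics between points of $U$ stay where the Hessian bound holds. On $U$, the norm of each $\nabla L_\nu$ is therefore $\Lambda$-Lipschitz and at most $3\kappa G$.

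A gradient step with step size $1/\Lambda$ from the sublevel set has length at most $G/\alpha$, so the descent lemma applies to it. Gradient descent from $\theta_0$ thus stays in the sublevel set, and after $j$ steps $\|\nabla L_\nu\|\le\kappa G(1-1/\kappa)^{j/2}$.

\emph{Certificate.} Let $g_i=\nabla L_i/(3\kappa G)$, written in any fixed orthonormal basis at each point, and let $\cK=\{0\}$. Put $h_i=g_i(\theta^\star)$, where $\theta^\star$ minimizes $L$. If $\theta\in U$ and $\|\nabla L(\theta)\|>\epsilon G$, then $\dist(\theta,\theta^\star)>\epsilon G/\Lambda$. By \eqref{eq:eb} at $\theta$ and at $\theta^\star$,
\[
\|h_\nu\|+\|g_\nu(\theta)\|\ge\frac{\alpha\dist(\theta,\theta^\star)}{3\kappa G}\ge\frac{\epsilon}{3\kappa^2}=:\mu .
\]

\emph{Solver.} Put $\rho=\mu/(16\kappa)$. Let $\mathrm{GD}(\nu)\in U$ be the result of a fixed number $O(\kappa\log(2\kappa/\epsilon))$ of gradient steps on $L_\nu$ from $\theta_0$, enough to ensure $\|g_\nu\|\le\rho$ there.

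Given $\nu$, compute $\theta=\mathrm{GD}(\nu)$. By Theorem~\ref{th:tch}, find $\nu'$ on at most $n+1$ atoms with $g_{\nu'}(\theta)=g_\nu(\theta)$. Round it to a probability vector $\tilde\nu$ on the same atoms, with entries that are multiples of $1/\lceil(n+1)/\rho\rceil$ and with $\|\tilde\nu-\nu'\|_1\le\rho$. Return $\tilde\theta=\mathrm{GD}(\tilde\nu)$.

We have $\|g_{\tilde\nu}(\theta)\|\le2\rho$ and $\|g_{\tilde\nu}(\tilde\theta)\|\le\rho$. By \eqref{eq:eb}, $\dist(\theta,\tilde\theta)\le9\kappa G\rho/\alpha$. Hence $\|g_\nu(\tilde\theta)\|\le\rho+3\kappa\rho\le\mu/4$. The output is determined by $\tilde\nu$, so the set $\Theta_0$ of possible outputs satisfies $\ln|\Theta_0|=O(n\log(nN\kappa/\epsilon))$.

Now apply Theorem~\ref{th:main}, and return the reported point with the smallest full gradient.
\end{proof}

The counting argument at the end replaces a covering of $U$, whose size could be exponential in the curvature. This is why curvature enters only through $\kappa$.

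The hypothesis on reweightings holds for strongly geodesically convex losses on a Hadamard manifold, such as the squared distances that define the Karcher mean. It also holds for $L_i=f_i\circ\Psi$, where the $f_i$ are strongly convex and $\Psi$ is a diffeomorphism of $\R^n$ whose Jacobian has singular values bounded away from zero. These losses are in general not convex, and the algorithm need not know $\Psi$.

\subsection{Directions that are not gradients}
\begin{corollary}\label{cor:fix}
Let $F_1,\dots,F_N:[0,1]^n\to[0,1]^n$ be contractions with known factor $1-\alpha$ for a common, possibly unknown, norm with $\|\cdot\|_\infty\le\|\cdot\|_*\le\|\cdot\|_1$. Let $F$ be their average and $0<\epsilon\le1$. With probability at least $1-1/N$, a point with $\|\theta-F(\theta)\|_\infty\le\epsilon$ is found using $O(n\log N\log(nN/(\alpha\epsilon)))$ passes and $\alpha^{-1}\poly(n,\log(N/(\alpha\epsilon)))$ further evaluations of individual $F_i$.
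\end{corollary}
\begin{proof}
Put $g_i(\theta)=(\theta-F_i(\theta))/\sqrt n$ and $h_i=g_i(\theta^\star)$, where $\theta^\star=F(\theta^\star)$. Every $F_\nu$ is a contraction with the same factor. If $\|\theta-F(\theta)\|_\infty>\epsilon$, then $\|\theta-\theta^\star\|_*\ge\epsilon/2$, and so $\|g_\nu(\theta)-h_\nu\|\ge\alpha\epsilon/(2n)=:\mu$.

The solver iterates $F_\nu$ until it is within $\mu/16$ of the fixed point in $\|\cdot\|_*$, which $O(\alpha^{-1}\log(n/\mu))$ steps guarantee. It then rounds to a grid of mesh at most $\mu/(16n)$. This gives $\|g_\nu\|\le\mu/4$ and $D=O(n\log(n/\mu))$. Apply Theorem~\ref{th:main}.
\end{proof}

For a single $\ell_p$-contraction, query bounds polynomial in $n$ and $\log(1/(\alpha\epsilon))$ are known from centerpoint methods \cite{CLY,HLSW}. These use the norm, and they are not known to run in polynomial time. Corollary~\ref{cor:fix} does not remove the factor $\alpha^{-1}$, but confines it to the reduced measures.

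\section{A Lower Bound}\label{sec:lower}
We allow an algorithm two kinds of queries. It may \emph{evaluate} any $g_i$ at any point, and it may \emph{read} the complete description of an atom. Reading the atoms of $\nu$ is enough to simulate the solver below. The construction is a chain in the spirit of \cite{WS}.

\begin{theorem}\label{th:lower}
Let $N\ge12n$. There is a distribution over Lipschitz directions $g_i:[0,N]^n\to\R^n$ and sets $B$, with $\cK=\{0\}$, that has the following properties. Every $g_\nu$ has exactly one zero, and the hypotheses of Theorem~\ref{th:main} hold with $\log(1/\mu)=O(\log N)$ and $D=O(n\log N)$. Every randomized algorithm that makes at most $Nn/12$ queries, of which at most $N/(12n)$ are reads, outputs a point of $B$ with probability less than $\frac12$.
\end{theorem}
\begin{proof}
Put $P=Nn^2$. Independently and uniformly, draw $i_1,\dots,i_n$ from $\{1,\dots,N\}$ and $s_1,\dots,s_n$ from $\{1/P,2/P,\dots,1\}$. Let $\psi_0=1$. For $j\ge1$, let $\psi_j(\theta)$ be $1$ if $|\theta_j-s_j|\le1/(4P)$, be $0$ if $|\theta_j-s_j|\ge1/(2P)$, and be linear in $|\theta_j-s_j|$ in between. Define
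\[
g_i(\theta)=\frac1{\sqrt n}\Big(\frac\theta N-\sum_{j:\,i_j=i}s_j\,\psi_{j-1}(\theta)\,e_j\Big).
\]
Then $\|g_i\|\le1$. The equation $g_\nu=0$ is triangular and has the unique solution $\theta_j=N\nu_{i_j}s_j\psi_{j-1}(\theta)$. For uniform $\nu$ this is $s=(s_1,\dots,s_n)$.

Call $\theta$ acceptable if $\|\theta-s\|_\infty\le1/(4P)$. If it is not, let $j$ be the first coordinate that violates this bound. Then $\psi_{j-1}(\theta)=\psi_{j-1}(s)=1$, so the $j$th coordinate of $g_\nu(\theta)-g_\nu(s)$ is $(\theta_j-s_j)/(N\sqrt n)$. Thus $h_i=g_i(s)$ is a certificate with $\mu=1/(4PN\sqrt n)$. Rounding the zero of $g_\nu$ to a grid of mesh $N^{-O(1)}$ gives a solver with $D=O(n\log N)$.

Now consider a modified oracle that works in stages $j=1,\dots,n$. Stage $j$ ends with its first query to atom $i_j$, at which moment $(i_j,s_j)$ is revealed. All answers omit the terms whose pair has not been revealed. During stage $j$, the earlier answers are independent of $s_l$ for $l\ge j$ and of $i_l$ for $l>j$.

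The modified answer can differ from the true one in only two ways. An evaluation may have $\psi_l(\theta)\ne0$ for some $l\ge j$, which has probability at most $n/P$. Or a read may hit $i_l$ for some $l>j$, which has probability at most $n/N$. Over the whole run, the two oracles therefore disagree with probability at most $\frac1{12}+\frac1{12}$.

Under the modified oracle, the length of each stage, given the past, stochastically dominates a uniform variable on $[0,N]$. So all $n$ stages end within $Nn/12$ queries with probability at most $(n/12)^n/n!\le e/12$. Otherwise $s_n$ remains hidden, and the output is acceptable with probability at most $1/P\le\frac1{12}$. In total, the success probability is at most $(3+e)/12<\frac12$.
\end{proof}

On these instances Algorithm~\ref{alg} makes $O(n\log^2N)$ passes and reads $\poly(n,\log N)$ atoms. Once $N$ exceeds a fixed polynomial in $n$, its number of passes is therefore optimal up to a factor $O(\log^2N)$.

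\section{Summary}
Tchakaloff's theorem gives a small measure that matches $n$ known statistics. We have shown that the statistics need not be known. If matching them forces an acceptable solution with margin $\mu$, and small weighted problems can be solved with bounded bit length, then $O(n\log N\log(nN/\mu))$ passes suffice. This bounds the number of full gradients of a Carath\'eodory method for smooth non-convex risks whose reweightings have unique minimizers and satisfy the PL inequality.

Three questions remain open. The first is whether $n\cdot\poly\log(nN/\mu)$ atoms are enough. The second is whether fewer passes suffice when the directions are gradients, a case that Theorem~\ref{th:lower} does not cover. The third is whether \eqref{eq:cert} can be relaxed so that it concerns only typical reweightings.

\end{document}
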